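# A SHORT PROOF OF DIRECTIONAL DIFFERENTIABILITY OF THE OPTIMAL VALUE FOR LINEARLY CONSTRAINED QUADRATIC PROGRAMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**KEYWORDS.** Quadratic programming, Hilbert spaces, Legendre form, optimal value function, Hadamard directional derivative, decomposition of polyhedra.

**ABSTRACT.** We give a short proof of the theorem of Dong, Huyen and Thang on the Hadamard directional derivative of the optimal value of a quadratic program with finitely many linear inequality constraints in a Hilbert space. We assume that Slater's condition holds and that the quadratic part of the objective is a Legendre form, positive on the nonzero recession directions of the constraint set. The proof uses weak compactness and two textbook facts about polyhedra. It does not use the second-order assumption (A) of the original theorem, which turns out to follow from the other hypotheses.

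## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, and let $\mathcal L(\mathcal H)$ be the space of bounded linear operators on $\mathcal H$ with the operator norm. To each element $\omega=(T,a_0,\dots,a_m,\beta_1,\dots,\beta_m)$ of the normed space $\Omega=\mathcal L(\mathcal H)\times\mathcal H^{m+1}\times\mathbb R^m$ we attach the problem

$$
\begin{cases}\min\ f(x,\omega):=\tfrac12\langle x,Tx\rangle+\langle a_0,x\rangle\\ \text{s.t. } g_i(x,\omega):=\langle a_i,x\rangle+\beta_i\le 0,\quad i=1,\dots,m.\end{cases}\tag{$QP_\omega$}
$$

Its constraint set is $F(\omega)$, its optimal value is $\varphi(\omega)\in[-\infty,+\infty]$, its solution set is $\operatorname{Sol}(QP_\omega)$, and its Lagrangian is

$$L(x,\lambda,\omega)=f(x,\omega)+\sum_{i=1}^m\lambda_i g_i(x,\omega).$$

Fix $\omega_0=(T_0,c_0,\dots,c_m,\alpha_1,\dots,\alpha_m)$ with $T_0$ self-adjoint. We say that $\varphi$ is *Hadamard directionally differentiable* at $\omega_0$ in the direction $d\in\Omega$ if there is a real number $\varphi'(\omega_0,d)$ such that

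$$\frac{\varphi(\omega_0+t_nd_n)-\varphi(\omega_0)}{t_n}\to\varphi'(\omega_0,d)\qquad\text{whenever } t_n\downarrow0,\ d_n\to d.$$

For smooth programs in finite dimensions, under regularity and compactness assumptions, Gauvin and Dubeau [5] placed the limits of such quotients between a min–min and a min–max of derivatives of the Lagrangian. See [2, Section 4.3] and [1] for extensions. Janin [6] obtained the min–max formula under a constant rank condition. That condition is automatic for linear constraints with fixed normals, but it can fail when the normals are perturbed. For indefinite quadratic programs in Euclidean spaces, Tam [8] proved the formula under a second-order condition on the perturbed solutions. Dong, Huyen and Thang [4, Theorem 3.1] carried this result to Hilbert spaces, where the condition is called assumption (A). Their argument uses parabolic arcs, Robinson's constraint qualification, abstract duality from [2], and several stability lemmas from [3].

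This paper proves the theorem of [4] without these tools and without (A). The hypotheses that remain are the Legendre property, Slater's condition and positivity of the quadratic form on nonzero recession directions. Both halves of the proof come from one first-order expansion. For the upper estimate we step forward from an unperturbed solution along a feasible vector of the linearized problem. For the lower estimate we step backward from a nearly optimal perturbed point along such a vector. Exact solutions of the perturbed problems are never needed.

The upper estimate is the classical one [2, 5], and Lemma 2.2 is the usual recession argument for Legendre forms (compare [3]). The plan of returning a perturbed point to the unperturbed constraint set is also classical [2, 5, 6]. The simplification comes from reading the backward step off the Minkowski–Weyl decomposition of the linearized constraint set. We do not know of an earlier proof of the theorem along these lines.

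Section 2 contains two lemmas, Section 3 contains the theorem, and Section 4 concludes.

## 2. Lemmas

We omit $\omega_0$ from the notation, writing $f(x)$, $g_i(x)$, $F$ and $S=\operatorname{Sol}(QP_{\omega_0})$. Put $Q(x)=\langle x,T_0x\rangle$, and note that $\nabla f(x)=T_0x+c_0$. The functions $f$ and $g_i$ are jointly continuous in $(x,\omega)$ and linear in $\omega$. In particular,

$$D_\omega L(x,\lambda,\omega_0)d=L(x,\lambda,d).$$

For $x\in F$, define the active set, the tangent cone and the set of Lagrange multipliers by

$$I(x)=\{i: g_i(x)=0\},\qquad C(x)=\{w\in\mathcal H:\langle c_i,w\rangle\le0,\ i\in I(x)\},$$

$$\Lambda(x,\omega_0)=\Big\{\lambda\in\mathbb R^m_+:\ \nabla f(x)+\sum_{i=1}^m\lambda_ic_i=0,\ \ \lambda_i=0\text{ for } i\notin I(x)\Big\}.$$

Because the constraints are affine,

$$x+w\in F\quad\text{for all } w\in C(x)\text{ of sufficiently small norm.}\tag{1}$$

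Fix a direction $d\in\Omega$. For $\varepsilon\in\mathbb R$, the linearized problem at $x$, relaxed by $\varepsilon$, has constraint set and value

$$P(x,\varepsilon)=\{h\in\mathcal H:\langle c_i,h\rangle+g_i(x,d)\le\varepsilon,\ i\in I(x)\},$$

$$V(x,\varepsilon)=\inf_{h\in P(x,\varepsilon)}\big[\langle\nabla f(x),h\rangle+f(x,d)\big].$$

We use two facts about a nonempty polyhedron $P=\{h:\langle c_i,h\rangle\le b_i,\ i\in I\}$ in a Euclidean space [7, Sections 7.2, 7.4 and 8.2].

- **Minkowski–Weyl decomposition.** There is a polytope $B\subset P$ such that $P=B+\{w:\langle c_i,w\rangle\le0,\ i\in I\}$.
- **Linear programming duality.** If $\langle p,\cdot\rangle$ is bounded below on $P$, then its infimum equals $\max\{-\sum_{i\in I}\lambda_ib_i:\lambda\ge0,\ p+\sum_{i\in I}\lambda_ic_i=0\}$, and this maximum is attained.

Both facts hold in $\mathcal H$ as well. Indeed, it suffices to apply them in the finite-dimensional span of $p$ and the $c_i$, since the orthogonal component of $h$ affects neither the constraints nor the objective.

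**Lemma 2.1.** *Let $x\in S$, and suppose that $g_i(\bar x)<0$ for some $\bar x\in\mathcal H$ and all $i$. Then:*

a) *For each $\varepsilon\in\mathbb R$ there is a nonempty bounded set $B\subset P(x,\varepsilon)$ with $P(x,\varepsilon)=B+C(x)$.*

b) *The function $V(x,\cdot)$ is finite and continuous, and $V(x,0)=\max_{\lambda\in\Lambda(x,\omega_0)}L(x,\lambda,d)$.*

*Proof.* For $i\in I(x)$ we have $\langle c_i,\bar x-x\rangle=g_i(\bar x)<0$. So $P(x,\varepsilon)$ contains all large multiples of $\bar x-x$, and a) is the Minkowski–Weyl decomposition.

By (1) and the optimality of $x$, the functional $\langle\nabla f(x),\cdot\rangle$ is nonnegative on $C(x)$. By a), it is bounded below on $P(x,\varepsilon)$. Duality gives

$$V(x,\varepsilon)=\max_{\lambda\in\Lambda(x,\omega_0)}\Big[L(x,\lambda,d)-\varepsilon\sum_{i=1}^m\lambda_i\Big].$$

Thus $V(x,\cdot)$ is a finite convex function on $\mathbb R$, and hence it is continuous. □

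Recall that $Q$ is a *Legendre form* if it is weakly lower semicontinuous and if $x_n\rightharpoonup x$ together with $Q(x_n)\to Q(x)$ implies $x_n\to x$ in norm. Consider the recession problem

$$\min\{\tfrac12Q(v):\ \langle c_i,v\rangle\le0,\ i=1,\dots,m\}.\tag{CRP}$$

The condition $\operatorname{Sol}(\mathrm{CRP})=\{0\}$ says that $Q(v)>0$ for every nonzero feasible $v$.

**Lemma 2.2.** *Suppose that $Q$ is a Legendre form, $\operatorname{Sol}(\mathrm{CRP})=\{0\}$ and $F\ne\emptyset$. If $\omega_n\to\omega_0$, $x_n\in F(\omega_n)$ and $\limsup f(x_n,\omega_n)\le\varphi(\omega_0)$, then a subsequence of $(x_n)$ converges in norm to a point of $S$. In particular, $S\neq\emptyset$ and $\varphi(\omega_0)$ is finite.*

*Proof.* Suppose that $(x_n)$ is unbounded. Along a subsequence, $\|x_n\|\to\infty$ and $v_n:=x_n/\|x_n\|\rightharpoonup v$. Dividing the constraints by $\|x_n\|$ shows that $v$ is feasible for (CRP). The values $f(x_n,\omega_n)$ are bounded above, and dividing them by $\|x_n\|^2$ gives the last inequality in

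$$0\le Q(v)\le\liminf Q(v_n)\le\limsup Q(v_n)\le0.$$

Hence $v=0$ and $Q(v_n)\to Q(v)$. The Legendre property gives $v_n\to0$, which contradicts $\|v_n\|=1$.

So $(x_n)$ is bounded, and $x_n\rightharpoonup x$ along a subsequence. Then $g_i(x)=\lim g_i(x_n,\omega_n)\le0$ and $f(x_n,\omega_n)-f(x_n)\to0$. Therefore

$$\varphi(\omega_0)\le f(x)\le\liminf f(x_n)\le\limsup f(x_n)\le\varphi(\omega_0).$$

It follows that $x\in S$ and $Q(x_n)\to Q(x)$, so $x_n\to x$. For the last assertion, take $\omega_n=\omega_0$ and a minimizing sequence. □

## 3. Main results

The following is Theorem 3.1 of [4] with its third hypothesis, assumption (A), deleted, and with both extrema attained.

**Theorem 3.1.** *Let $\langle x,T_0x\rangle$ be a Legendre form, and assume that*

(i) *some $\bar x\in\mathcal H$ satisfies $g_i(\bar x,\omega_0)<0$ for $i=1,\dots,m$;*

(ii) $\operatorname{Sol}(\mathrm{CRP})=\{0\}$.

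*Then $\varphi$ is Hadamard directionally differentiable at $\omega_0$ in every direction $d\in\Omega$, and*

$$\varphi'(\omega_0,d)=\min_{x\in\operatorname{Sol}(QP_{\omega_0})}\ \max_{\lambda\in\Lambda(x,\omega_0)}D_\omega L(x,\lambda,\omega_0)d.\tag{2}$$

*Proof.* By Lemma 2.2, $S\ne\emptyset$ and $\varphi(\omega_0)$ is finite. Let $t_n\downarrow0$ and $d_n\to d$, and put

$$\omega_n=\omega_0+t_nd_n,\qquad q_n=\frac{\varphi(\omega_n)-\varphi(\omega_0)}{t_n},\qquad \mu=\inf_{x\in S}V(x,0)<+\infty.$$

By Lemma 2.1 b), it suffices to show that $q_n\to\mu$ and that $\mu=V(x,0)$ for some $x\in S$.

Let $x\in S$, let $y_n\to x$, and let $(h_n)$ be bounded. Linearity in $\omega$, together with the continuity of $f$, $g_i$ and $\nabla f$, gives

$$g_i(y_n,\omega_n)=\langle c_i,y_n-x\rangle+t_ng_i(x,d)+o(t_n),\qquad i\in I(x),\tag{3}$$

$$f(y_n+t_nh_n,\omega_n)=f(y_n)+t_n\big[\langle\nabla f(x),h_n\rangle+f(x,d)\big]+o(t_n).\tag{4}$$

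No rate of convergence of $y_n$ is required here.

*Upper estimate.* Take $x\in S$, $\varepsilon>0$ and $h\in P(x,-\varepsilon)$. For large $n$ the point $x+t_nh$ lies in $F(\omega_n)$: the active constraints hold by (3), and the others hold by continuity. Then (4), with $y_n=x$ and $h_n=h$, gives

$$\limsup q_n\le\langle\nabla f(x),h\rangle+f(x,d).$$

Take the infimum over $h$, let $\varepsilon\downarrow0$, and take the infimum over $x$. This yields $\limsup q_n\le\mu$.

*Lower estimate.* Put $q=\liminf q_n\in[-\infty,+\infty)$. Pass to a subsequence along which $q_n<+\infty$ and $q_n\to q$, and choose real numbers $\rho_n>q_n$ with $\rho_n\to q$. By the definition of $\varphi$, there are $x_n\in F(\omega_n)$ with

$$f(x_n,\omega_n)<\varphi(\omega_0)+t_n\rho_n.$$

By Lemma 2.2 we may assume that $x_n\to x\in S$.

Fix $\varepsilon>0$. By (3), $(x_n-x)/t_n\in P(x,\varepsilon)$ for large $n$. By Lemma 2.1 a), we can therefore write

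$$x_n=y_n+t_nh_n,\qquad y_n-x\in C(x),\qquad h_n\in P(x,\varepsilon),\qquad (h_n)\text{ bounded}.\tag{5}$$

Since $y_n=x_n-t_nh_n\to x$, property (1) shows that $y_n\in F$ for large $n$. Hence $f(y_n)\ge\varphi(\omega_0)$, and (4) gives

$$\varphi(\omega_0)+t_n\rho_n>f(x_n,\omega_n)\ge\varphi(\omega_0)+t_nV(x,\varepsilon)+o(t_n).$$

Thus $q\ge V(x,\varepsilon)$. Letting $\varepsilon\downarrow0$, we obtain $q\ge V(x,0)$.

For the original sequence, the two estimates read

$$\mu\le V(x,0)\le\liminf q_n\le\limsup q_n\le\mu.$$

So $q_n\to\mu=V(x,0)\in\mathbb R$, which proves (2). □

**Remark 3.1.** Assumption (A) of [4] requires

$$\liminf_{n\to\infty}\frac{Q(x_n-x)}{t_n}\ge0$$

for solutions $x_n\in\operatorname{Sol}(QP_{\omega_n})$ converging to a point $x\in S$. Although the proof above does not use it, it always holds under the hypotheses of Theorem 3.1.

By Lemma 2.2, it makes no difference whether the convergence is weak or strong. Fix $\varepsilon>0$ and decompose $x_n$ as in (5). By (1), $2y_n-x\in F$ for large $n$, so

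$$0\le f(2y_n-x)-f(x)=2[f(y_n)-f(x)]+Q(y_n-x).$$

By (4), $f(y_n)-f(x)\le t_n[q_n-V(x,\varepsilon)]+o(t_n)$. By (5), $Q(x_n-x)=Q(y_n-x)+o(t_n)$. Hence

$$\liminf_{n\to\infty}\frac{Q(x_n-x)}{t_n}\ge2[V(x,\varepsilon)-\mu].$$

As $\varepsilon\downarrow0$, the right side tends to $2[V(x,0)-\mu]\ge0$.

## 4. Conclusions

For a Legendre form that is positive on nonzero recession directions, and under Slater's condition, the min–max formula (2) follows from a compactness argument and a single first-order expansion. The Minkowski–Weyl decomposition supplies the lower estimate, for which [4] and [8] imposed a second-order assumption. Under these hypotheses that assumption is automatically satisfied.
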